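# BQP-HARD COSTS WITHOUT REDUNDANT PARAMETERS: THE CRITICAL PATCH WIDTH IS $D^{-2/3}$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A variational circuit with $D$ parameters can have BQP-hard costs on a patch of width $D^{-r}$ around a Clifford point, for every $r<1$. The known constructions repeat small rotations until they add up to a large one, which makes most parameters redundant. We ask how wide the patch must be when redundancy is forbidden. If the quantum Fisher information matrix is nonsingular at the Clifford point, the answer is $\Theta(D^{-2/3})$. Estimating a Pauli cost to error $1/4$ is trivial at width $\frac13D^{-2/3}$ and BQP-hard at width $8D^{-2/3}$. For $2/3<r<1$, the best worst-case error achievable in classical polynomial time is $\Theta(D^{2-3r})$, assuming $\mathsf{BQP}\not\subseteq\mathsf{BPP}$. Hardness persists even if the Fisher matrix is exactly the identity at every parameter value, and the critical exponent is then $1/2$.

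## 1 INTRODUCTION

Initializing a variational circuit in a small patch of parameter space is a standard defense against barren plateaus (McClean et al., 2018; Mhiri et al., 2025). The defense can come at the price of classical simulability (Cerezo et al., 2025), particularly when the center of the patch is a Clifford circuit.

Two widths govern the known simulation results. Lerch et al. (2024) estimate the cost classically, to any constant accuracy, at *most* points of a patch of width $O(D^{-1/2})$ and at *every* point of a patch of width $O(D^{-1})$. The Taylor surrogate of Meyer et al. (2026) has the same two scales. The second kind of guarantee matters because the points chosen by an optimizer are not random.

On the hardness side, Anonymous (2027) places a BQP-hard point in a trainable patch of width $D^{-r}$ for each $r<1/2$. Senge (2026, §10.30.8) reports hardness for every $r<1$ in a hardware-efficient ansatz. For unrestricted circuits, the worst-case exponent is therefore $1$.

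Both reductions build a gate from many small rotations that add up. The standard test for such redundancy is the rank of the quantum Fisher information matrix $F$ (Haug et al., 2021), which is also the metric used in natural gradient descent (Stokes et al., 2020). In the family of Anonymous (2027), each $T$ gate is split into about $D^r$ identical rotations, an eighth of the parameters are dummies, and $F$ has rank $o(D)$. This raises a question that we have not seen asked: *does a small patch still contain hard points when every parameter moves the state in its own direction, and how small can that patch be?*

**Contributions.** Call a circuit *regular* if $F(0)$ is nonsingular, and *isometric* if $F(\boldsymbol\theta)=I$ for all $\boldsymbol\theta\in\mathbb R^D$. We determine the critical exponent for both classes, and the accuracy at which hardness sets in on narrower patches. In the table, $C$ is a Pauli cost, the width is $D^{-r}$ with $r_c\le r<1$, and $\kappa>0$ is arbitrary.

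| Class | Critical exponent $r_c$ | $C(0)$ is accurate to | BQP-hard at error |
|---|---|---|---|
| regular | $2/3$ | $O(D^{2-3r})$ | $\Omega(D^{2-3r})$ |
| isometric | $1/2$ | $O(D^{1-2r}\log D)$ | $D^{1-2r-\kappa}$ |

The exponent $2/3$ arises as follows. At width $\sigma$, a run of $1/\sigma$ rotations is short enough for a first-order estimate. Its directions are orthogonal, so it moves the initial state by $O(\sqrt\sigma)$. There are $D\sigma$ runs, which gives a total of $O(D\sigma^{3/2})$. One might expect different runs to add in quadrature, since their directions are orthogonal too. Our construction makes them add linearly. It uses every second run to carry the accumulated amplitude onto the direction in which the next run will push.

The upper bound combines the hybrid argument of Bennett et al. (1997) with a state-dependent form of the integration by parts in Burgarth et al. (2022). The regular construction is a two-dimensional rotation in the spirit of Grover (1996). Both constructions use bent functions (Rothaus, 1976; Nyberg, 1991). The smallest case of the isometric gadget is a Reed–Muller phase identity of the kind used by Bravyi & Kitaev (2005) and Amy & Mosca (2019).

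**Disclaimer.** All hardness statements concern the worst point of a patch. The circuits are built to attain the bounds and are not proposed for applications.

## 2 NOTATIONS

A Pauli-rotated Clifford (PRC) circuit is $R_{V_D}(\theta_D)W_D\cdots R_{V_1}(\theta_1)W_1$, with Clifford gates $W_j$ and one-qubit Pauli rotations $R_V(\theta)=e^{-i\theta V/2}$. Put $E_j=W_j\cdots W_1$ and $G_j=E_j^\dagger V_jE_j$. After absorbing $E_D$ into the observable, the circuit and its cost are

$$U(\boldsymbol\theta)=e^{-i\theta_DG_D/2}\cdots e^{-i\theta_1G_1/2},\qquad C(\boldsymbol\theta)=\langle0|U(\boldsymbol\theta)^\dagger PU(\boldsymbol\theta)|0\rangle. \tag{1}$$

Pauli strings may carry a sign. Every list of non-identity Pauli strings $G_j$ arises in this way: compute Cliffords $E_j$ with $E_j^\dagger Z_1E_j=G_j$ and set $W_j=E_jE_{j-1}^\dagger$, where $E_0=I$.

The observable $P$ is a single Pauli string unless stated otherwise. Upper bounds extend to sums by linearity. The value $C(0)$ is computable in polynomial time. The patch of width $\sigma$ is $[-\sigma,\sigma]^D$.

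Let $\widetilde G_j=U_{<j}^\dagger G_jU_{<j}$, where $U_{<j}$ is the product of the first $j-1$ rotations. Then $\partial_jU=-\frac i2U\widetilde G_j$, and the Fisher matrix is

$$F_{jk}(\boldsymbol\theta)=\operatorname{Re}\langle\widetilde G_j\widetilde G_k\rangle-\langle\widetilde G_j\rangle\langle\widetilde G_k\rangle, \tag{2}$$

with expectations taken in the initial state. The *flip pattern* of a Pauli string is the set of qubits on which it acts as $X$ or $Y$.

**Observation 2.1.** *A regular PRC circuit has $F(0)=I$ and $\langle G_j\rangle=0$ for all $j$. A circuit whose generators have distinct nonempty flip patterns is regular.*

*Proof.* See Appendix A.1. □

Our reductions start from quantum circuit acceptance (QCA). Given a Clifford+$T$ circuit $Q$ of description length $s$, the task is to decide whether its acceptance probability satisfies $p(Q)\ge2/3$ or $p(Q)\le1/3$. This promise problem is BQP-complete (see Aharonov et al., 2017).

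Cost estimation is *BQP-hard at width $\sigma(D)$ and error $\varepsilon(D)$* if a deterministic polynomial-time map sends $Q$ to a circuit, an observable, a rational point of the patch and a threshold, such that comparing any $\varepsilon(D)$-accurate estimate with the threshold decides QCA.

## 3 CONSTRUCTION OF THE TWO CIRCUIT FAMILIES

### 3.1 THE SOURCE CIRCUIT

Let $Q$ contain $t$ gates $T^{\pm1}$. We may assume $1\le t\le s$. Moving its Clifford gates to the end gives Pauli strings $S_1,\dots,S_t,O_Q$ on a *source register* such that

$$V_Q=e^{-i\pi S_t/8}\cdots e^{-i\pi S_1/8},\qquad \langle0|V_Q^\dagger O_QV_Q|0\rangle=2p(Q)-1. \tag{3}$$

### 3.2 THE REGULAR FAMILY

Fix integers $k\ge4$ and $L\ge t$, and put

$$K=4^k,\qquad \delta=2^{-k},\qquad \alpha=\tfrac\pi2\min\{\delta,1/L\}.$$

On an *ancilla register* of $2k$ qubits, define

$$B=\Big(\frac{II+XI+IX-XX}{2}\Big)^{\otimes k},\qquad \Pi=\Big(\frac{II+XZ+ZX+YY}{4}\Big)^{\otimes k}. \tag{4}$$

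The operator $B$ is a Hermitian involution. The state $|\beta\rangle=B|0\rangle$ is a product of two-qubit graph states, so $\Pi=|\beta\rangle\langle\beta|$ and $\langle0|\beta\rangle=\delta$.

Each of $B$ and $\Pi$ expands into $K$ commuting Pauli strings, exactly one for each flip pattern. The coefficients are $\pm\delta$ for $B$ and $1/K$ for $\Pi$. Hence, for a Pauli string $M$ on other registers, the *blocks*

$$\mathsf R_B(M,\varphi)=e^{-i\varphi M\otimes B/2},\qquad \mathsf R_\Pi(M,\varphi)=e^{-i\varphi M\otimes\Pi/2} \tag{5}$$

are products of $K$ Pauli rotations, with angles $\pm\varphi\delta$ and $\varphi/K$ respectively.

Add *clock qubits* $c_1,\dots,c_L$ and *tag qubits* $g_0,\dots,g_t$. The circuit has three stages.

1. For $j=1,\dots,L$, apply $\mathsf R_B(Y_{c_j},2\alpha)$ and then, if $j<L$, apply $\mathsf R_\Pi(X_{c_j}Y_{c_{j+1}},\pi)$.
2. For $j=0,\dots,t$, apply $\mathsf R_\Pi(Y_{g_j},\pi/2)$.
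3. For $j=1,\dots,t$, apply $\mathsf R_\Pi(X_{g_0}X_{g_j}S_j,\pi/4)$.

Stage 1 pumps amplitude into the branch where the ancilla is $|\beta\rangle$. On that branch, $K$ rotations of size $1/K$ act as one rotation of constant size, and stages 2 and 3 use this to run $Q$.

Give every Pauli rotation its own parameter, and let $\boldsymbol\theta^\star$ be the assignment just described. The observable is $P=X_{g_0}O_Q$.

**Proposition 3.1.** *This circuit is regular and has $D=2(L+t)K$ parameters. Moreover, $\|\boldsymbol\theta^\star\|_\infty\le\pi/K$ and*

$$C(\boldsymbol\theta^\star)=w\,(2p(Q)-1),\qquad \sqrt w\ge\min\{1,L\delta\}-6\delta. \tag{6}$$

*Proof.* See Appendix A.2. □

### 3.3 THE ISOMETRIC FAMILY

Here each source rotation receives an angle that depends on ancilla labels. The angle will have mean zero, yet equal $\pi/4$ modulo $2\pi$ wherever the computation runs.

Fix integers $k,m\ge0$ and identify $\mathbb F_8$ with $\mathbb F_2^3$ additively. Use a shared register of $6k+m$ qubits and $t$ private registers of three qubits each. Label their $X$ eigenbases by

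$$(u,v,z)\in\mathbb F_8^k\times\mathbb F_8^k\times\mathbb F_2^m,\qquad y_1,\dots,y_t\in\mathbb F_8.$$

The all-zero state is the uniform superposition of the labels. Products of $X$ operators act as the $\pm1$-valued additive characters of the labels.

For $j=1,\dots,t$, block $j$ has one rotation for each generator

$$\xi(u,v,z)\,\chi(y_j)\otimes S_j. \tag{7}$$

Here $\xi$ ranges over all characters of the shared register, and $\chi$ over the seven nontrivial characters of $\mathbb F_8$. The observable is $P=O_Q$.

**Proposition 3.2.** *This circuit is isometric and has $D=7t\,2^{6k+m}$ parameters. There is an explicit point $\boldsymbol\theta^\star$ with*

$$D\|\boldsymbol\theta^\star\|_\infty^2<5t\,2^{-m},\qquad C(\boldsymbol\theta^\star)=2^{-m}(2p(Q)-1)+(1-2^{-m})\,C(0). \tag{8}$$

*Proof.* See Appendix A.3. □

## 4 COST VARIATION ON A PATCH

### 4.1 A SPEED LIMIT FROM THE FISHER MATRIX AT ONE POINT

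The usual bound on the displacement of a state integrates the Fisher metric along a path. The following bound needs the metric only at the starting point, and it assumes no Clifford structure.

**Theorem 4.1 (One-point speed limit).** *Let $|\psi\rangle$ be a unit vector and let $G_1,\dots,G_D$ be Hermitian with $\|G_j\|\le1$. Define $U$ and $F$ by Eqs. (1) and (2), with initial state $|\psi\rangle$. For every $\boldsymbol\theta\in\mathbb R^D$,*

$$\big\|e^{i\gamma}U(\boldsymbol\theta)|\psi\rangle-|\psi\rangle\big\|^2\le\|F(0)\|\,\big\lceil\|\boldsymbol\theta\|_1\big\rceil\,\|\boldsymbol\theta\|_2^2,\qquad \gamma=\tfrac12\sum_j\theta_j\langle G_j\rangle. \tag{9}$$

*Proof.* See Appendix A.4. □

**Remark.** By absorbing the base angles into the fixed gates, the theorem applies around any point of any circuit with independent parameters and generators of norm at most one.

Proposition 3.1 with $L=2^k$ attains the bound up to a constant. In that example $F(0)=I$ and $\|\boldsymbol\theta^\star\|_2=O(D^{-1/6})$, yet the cost changes by a constant. A step of vanishing length in the Fisher metric of the center can therefore end at a BQP-hard point.

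### 4.2 PAULI COSTS

A general bounded observable can change in proportion to the displacement. For a Pauli cost of a regular circuit, a bound quadratic in the displacement bound holds, up to a logarithmic term.

**Theorem 4.2.** *Let $\sigma\ge1/D$, $h=\lceil\log_2D\rceil$ and $\|\boldsymbol\theta\|_\infty\le\sigma$. Every regular PRC circuit satisfies*

$$|C(\boldsymbol\theta)-C(0)|\le4D^2\sigma^3+(h+3)D\sigma^2. \tag{10}$$

*For isometric circuits, the first term can be omitted.*

*Proof.* See Appendix A.5. □

## 5 CLASSICALLY HARD POINTS

Throughout, $r$ is a fixed rational number.

**Theorem 5.1 (Regular circuits).** *Cost estimation for regular circuits is BQP-hard at width $8D^{-2/3}$ and error $1/4$. For $2/3\le r<1$, it is BQP-hard at width $D^{-r}$ and error $2^{-20}D^{2-3r}$.*

**Theorem 5.2 (Isometric circuits).** *For $0<r<1/2$, cost estimation for isometric circuits is BQP-hard at width $D^{-r}$ and error $1/4$. For $1/2\le r<1$ and every $\kappa>0$, it is BQP-hard at width $D^{-r}$ and error $D^{1-2r-\kappa}$.*

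*Proof of both theorems.* See Appendix A.6. □

## 6 MAIN RESULT

**Theorem 6.1.** *The following hold for PRC circuits. Upper bounds are for sufficiently large $D$ and apply at every point of the patch.*

1. *For regular circuits, $C(0)$ estimates the cost to error $1/4$ at width $\frac13D^{-2/3}$. Achieving that error at width $8D^{-2/3}$ is BQP-hard.*

2. *For regular circuits at width $D^{-r}$ with $2/3\le r<1$, the estimate $C(0)$ has error at most $5D^{2-3r}$, and error $2^{-20}D^{2-3r}$ is BQP-hard. Thus, if $\mathsf{BQP}\not\subseteq\mathsf{BPP}$, no classical polynomial-time algorithm improves on the worst-case error of $C(0)$ by more than a constant factor.*

3. *For isometric circuits at width $D^{-r}$, error $1/4$ is BQP-hard when $r<1/2$. When $1/2\le r<1$, the estimate $C(0)$ has error $O(D^{1-2r}\log D)$, and error $D^{1-2r-\kappa}$ is BQP-hard for every $\kappa>0$.*

4. *Fix a rational $\lambda\in[0,1)$. For circuits with $\|F(0)\|\le D^\lambda$, singular or not, $C(0)$ achieves error $1/4$ at width $\frac15D^{-(2+\lambda)/3}$. Achieving that error at width $11D^{-(2+\lambda)/3}$ is BQP-hard.*

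5. *For $r<2/3$ (regular) and $r<1/2$ (isometric), hardness at width $D^{-r}$ and error $1/8$ holds for a family with a two-Pauli observable of norm one and no barren plateau. One partial derivative is at least $1/4$ on the whole patch and has variance $\Theta(D^{-4r})$ under uniform initialization.*

*Proof.* See Appendix A.7. □

Item 4 moves the exponent from $2/3$ to the unrestricted value $1$ as repetition is allowed back in. Item 5 shows that the coexistence of trainability and hardness found by Anonymous (2027) holds for isometric circuits over the same range $r<1/2$. By item 3, it cannot extend to $r>1/2$ in that class at constant error, unless $\mathsf{BQP}\subseteq\mathsf{BPP}$.

## 7 LIMITATIONS

Hard points need carefully chosen signs. For $r>1/2$, a random point of the patch leaves the state almost unchanged, and we do not show that an optimizer reaches the exceptional points.

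The constructions use unrestricted Clifford gates between rotations. We do not determine the thresholds under constraints on depth or connectivity.

The regular threshold is located up to a constant factor, but the isometric threshold only up to its exponent. In particular, we do not settle constant-error estimation for isometric circuits at width $cD^{-1/2}$ with $c$ large. It is also open whether conditions on higher derivatives at the center produce critical exponents between $1/2$ and $2/3$.

## 8 CONCLUSION

Redundant parameters are not needed for hardness near a Clifford point, but they determine how close to that point hardness can occur. With unrestricted repetition, the critical exponent is $1$. Independence of the parameters at the center, which can be checked in polynomial time, changes it to $2/3$. Orthonormality at every point changes it to $1/2$, the scale already known for random points.

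## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been refereed or machine-checked.

## REPRODUCIBILITY STATEMENT

No numerical evidence is used. Appendix A proves every numbered statement.

## REFERENCES

D. Aharonov, M. Ben-Or, E. Eban, and U. Mahadev. Interactive proofs for quantum computations. arXiv:1704.04487, 2017.

M. Amy and M. Mosca. T-count optimization and Reed–Muller codes. *IEEE Transactions on Information Theory*, 65(8), 2019.

Anonymous. Polynomially trainable variational quantum circuits with BQP-hard costs. Submitted to ICLR, 2027.

C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM Journal on Computing*, 26(5), 1997.

S. Bravyi and A. Kitaev. Universal quantum computation with ideal Clifford gates and noisy ancillas. *Physical Review A*, 71:022316, 2005.

D. Burgarth, P. Facchi, G. Gramegna, and K. Yuasa. One bound to rule them all: from adiabatic to Zeno. *Quantum*, 6:737, 2022.

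M. Cerezo et al. Does provable absence of barren plateaus imply classical simulability? *Nature Communications*, 16:7907, 2025.

L. K. Grover. A fast quantum mechanical algorithm for database search. In *STOC*, 1996.

T. Haug, K. Bharti, and M. S. Kim. Capacity and quantum geometry of parametrized quantum circuits. *PRX Quantum*, 2:040309, 2021.

S. Lerch et al. Efficient quantum-enhanced classical simulation for patches of quantum landscapes. arXiv:2411.19896, 2024.

J. R. McClean et al. Barren plateaus in quantum neural network training landscapes. *Nature Communications*, 9:4812, 2018.

S. Meyer, F. Scala, F. Tacchino, and A. Lucchi. Gradient scalability and Taylor surrogation of quantum cost landscapes. *Physical Review Research*, 8:023325, 2026.

H. Mhiri et al. A unifying account of warm start guarantees for patches of quantum landscapes. arXiv:2502.07889, 2025.

K. Nyberg. Perfect nonlinear S-boxes. In *EUROCRYPT*, 1991.

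O. S. Rothaus. On "bent" functions. *Journal of Combinatorial Theory, Series A*, 20(3), 1976.

S. Senge. LAIF: Autoresearch for the rest of us. arXiv:2612.01141, 2026.

J. Stokes, J. Izaac, N. Killoran, and G. Carleo. Quantum natural gradient. *Quantum*, 4:269, 2020.

## A PROOFS

### A.1 Proof of Observation 2.1

Write $G_j|0\rangle=\omega_j|x_j\rangle$, where $x_j$ is the flip pattern and $\omega_j\in\{\pm1,\pm i\}$. The matrix $F(0)$ is positive semidefinite, so it is nonsingular only if all its principal submatrices are.

If $x_j$ is empty, then $F_{jj}(0)=0$. If no pattern is empty, then every $\langle G_j\rangle$ vanishes and

$$F_{jk}(0)=\operatorname{Re}(\bar\omega_j\omega_k)\,\mathbf 1[x_j=x_k]\in\{0,\pm1\}.$$

The diagonal entries are $1$, and an off-diagonal entry $\pm1$ gives a singular $2\times2$ principal submatrix. Both claims follow. □

### A.2 Proof of Proposition 3.1

*Size and regularity.* There are $L+(L-1)+(t+1)+t=2(L+t)$ blocks of $K$ rotations. The angles have magnitude $2\alpha\delta\le\pi\delta^2=\pi/K$ in the blocks $\mathsf R_B$, and at most $\pi/K$ in the blocks $\mathsf R_\Pi$.

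On the clock and tag qubits, the blocks have flip patterns $\{c_j\}$, $\{c_j,c_{j+1}\}$, $\{g_j\}$ and $\{g_0,g_j\}$. These are nonempty and distinct. Generators within one block have distinct patterns on the ancilla. Observation 2.1 gives regularity.

*Stage 1.* Write $|0\rangle=\delta|\beta\rangle+\bar\delta|\beta^\perp\rangle$ on the ancilla, with $\bar\delta=\sqrt{1-\delta^2}$. The plane with orthonormal basis $(|\beta\rangle,|\beta^\perp\rangle)$ is invariant under $\Pi$. It is also invariant under $B$, which exchanges $|0\rangle$ and $|\beta\rangle$. We restrict the ancilla to this plane, where

$$B=\begin{pmatrix}\delta&\bar\delta\\ \bar\delta&-\delta\end{pmatrix},\qquad\text{and we set}\qquad B'=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Both $\|B-B'\|$ and $\||0\rangle-|\beta^\perp\rangle\|$ are at most $\delta+(1-\bar\delta)\le2\delta$.

Consider the ideal process that uses $B'$ in place of $B$ and starts the ancilla in $|\beta^\perp\rangle$. Let $|e_j\rangle$ be the clock state in which only $c_j$ equals one. Since $-iY|0\rangle=|1\rangle$ and $-iY|1\rangle=-|0\rangle$, the block $e^{-i\alpha Y_{c_j}\otimes B'}$ rotates the plane spanned by $|0\rangle|\beta^\perp\rangle$ and $|e_j\rangle|\beta\rangle$ through the angle $\alpha$.

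The next block fixes $|0\rangle|\beta^\perp\rangle$. On $|e_j\rangle|\beta\rangle$ it acts as $-iX_{c_j}Y_{c_{j+1}}$ and gives $|e_{j+1}\rangle|\beta\rangle$. By induction, the ideal process ends in

$$\cos(L\alpha)|0\rangle|\beta^\perp\rangle+\sin(L\alpha)|e_L\rangle|\beta\rangle.$$

Let $|\phi\rangle$ be the true clock and ancilla state after stage 1. Each replacement of $B$ by $B'$ changes a block by at most $2\alpha\delta$ in norm. So $|\phi\rangle$ differs from the ideal state by at most $2\delta+2L\alpha\delta\le(2+\pi)\delta<6\delta$.

Put $w=\|\Pi|\phi\rangle\|^2$. Since $\sin(\pi x/2)\ge x$ on $[0,1]$,

$$\sqrt w\ge\sin(L\alpha)-6\delta\ge\min\{1,L\delta\}-6\delta.$$

*Stages 2 and 3.* These act trivially on the kernel of $\Pi$. On its range, stage 2 puts every tag in $|+\rangle$. Each $X_{g_0}X_{g_j}$ then acts as $1$, so stage 3 applies $V_Q$. The final state is

$$(I-\Pi)|\phi\rangle\otimes|0\rangle^{\otimes(t+1)}\otimes|0\rangle\;+\;\Pi|\phi\rangle\otimes|+\rangle^{\otimes(t+1)}\otimes V_Q|0\rangle.$$

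The observable $X_{g_0}O_Q$ commutes with $\Pi$, so there are no cross terms. The first summand contributes zero because $\langle0|X|0\rangle=0$. The second contributes $w(2p(Q)-1)$ by Eq. (3). □

### A.3 Proof of Proposition 3.2

The parameter count follows from Eq. (7). The generators of block $j$ commute and are diagonal in the labels. For fixed labels, the block acts on the source as $e^{-i\Phi_jS_j/2}$, where

$$\Phi_j=\sum_{\xi}\sum_{\chi\ne1}\theta_{j,\xi,\chi}\,\xi(u,v,z)\,\chi(y_j). \tag{11}$$

*Isometry.* Fix any $\boldsymbol\theta$. Because rotations within a block commute,

$$\widetilde G_{j,\xi,\chi}=\xi(u,v,z)\,\chi(y_j)\,\widetilde S_j,$$

where $\widetilde S_j$ is $S_j$ conjugated by blocks $1,\dots,j-1$. It is an involution on the source that depends only on the labels $u,v,z,y_1,\dots,y_{j-1}$.

An expectation in $|0\rangle$ is a uniform average over labels of a source expectation. Averaging over $y_j$ gives $\langle\widetilde G_{j,\xi,\chi}\rangle=0$, since $\chi$ is nontrivial. For $j'<j$, the same average gives $\langle\widetilde G_{j',\xi',\chi'}\widetilde G_{j,\xi,\chi}\rangle=0$. For $j'=j$, the product is the scalar function $\xi'\xi\,\chi'\chi$. Its average is $1$ if the indices agree and $0$ otherwise. Hence $F(\boldsymbol\theta)=I$.

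*The hard point.* We choose the parameters so that

$$\Phi_j=\mathbf 1[z=0]\Big(\frac\pi4-2\pi\,\mathbf 1[y_j=u\cdot v]\Big)=-\frac\pi4\,\mathbf 1[z=0]\sum_{\chi\ne1}\chi(u\cdot v)\,\chi(y_j). \tag{12}$$

The second equality uses $\mathbf 1[y=y']=\frac18\sum_\chi\chi(y)\chi(y')$. The trivial character cancels, so Eq. (12) has the form (11).

For fixed $\chi\ne1$, every character of $(u,v)$ equals $\chi(a\cdot u+b\cdot v)$ for some $a,b\in\mathbb F_8^k$. Averaging first over $u$ forces $v=a$, and so

$$\mathbb E_{u,v}\,\chi(u\cdot v+a\cdot u+b\cdot v)=8^{-k}\chi(a\cdot b).$$

All Fourier coefficients of $\mathbf 1[z=0]$ equal $2^{-m}$. Thus every coordinate of $\boldsymbol\theta^\star$ is $\pm\frac\pi42^{-3k-m}$, with an explicit sign, and

$$D\|\boldsymbol\theta^\star\|_\infty^2=\tfrac{7\pi^2}{16}\,t\,2^{-m}<5t\,2^{-m}.$$

If $z=0$, block $j$ acts as $\pm e^{-i\pi S_j/8}$, and the source ends in $\pm V_Q|0\rangle$. If $z\ne0$, the source stays in $|0\rangle$. Averaging over labels gives Eq. (8). □

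### A.4 Proof of Theorem 4.1

Put $\Lambda=\|F(0)\|$ and $A_j=(G_j-\langle G_j\rangle)/2$. Then $\|A_j\|\le1$, and for real coefficients $c_j$,

$$\Big\|\sum_jc_jA_j\psi\Big\|^2=\tfrac14c^{\mathsf T}F(0)c\le\tfrac\Lambda4\|c\|_2^2. \tag{13}$$

Assume $\boldsymbol\theta\ne0$. Divide $[0,\|\boldsymbol\theta\|_1]$ into consecutive slots of lengths $|\theta_1|,\dots,|\theta_D|$. Set $A(\tau)=\operatorname{sgn}(\theta_j)A_j$ on slot $j$, and let $\mathcal U(b,a)$ be the propagator of this Hamiltonian. Over the whole interval, it equals $e^{i\gamma}U(\boldsymbol\theta)$.

Take a subinterval $[a,b]$ of length at most one, and let $\ell_j$ be the length of its intersection with slot $j$. Put $\nu(\tau)=\int_a^\tau A(\tau')\psi\,d\tau'$. By Eq. (13), $\|\nu(\tau)\|\le\frac12\sqrt\Lambda\,\|\ell\|_2$ on $[a,b]$. Away from slot boundaries,

$$\frac{d}{d\tau}\Big[\mathcal U(b,\tau)\big(\psi-i\nu(\tau)\big)\Big]=\mathcal U(b,\tau)A(\tau)\nu(\tau).$$

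Integrating from $a$ to $b$ gives

$$\|\mathcal U(b,a)\psi-\psi\|\le\|\nu(b)\|+\int_a^b\|\nu(\tau)\|\,d\tau\le\sqrt\Lambda\,\|\ell\|_2. \tag{14}$$

Now cut the whole interval into $n=\lceil\|\boldsymbol\theta\|_1\rceil$ equal pieces, with propagators $\mathcal U_1,\dots,\mathcal U_n$ and length vectors $\ell^{(1)},\dots,\ell^{(n)}$. Telescoping, Eq. (14) and Cauchy–Schwarz give

$$\|\mathcal U_n\cdots\mathcal U_1\psi-\psi\|\le\sum_q\|\mathcal U_q\psi-\psi\|\le\sqrt{\Lambda n}\,\Big(\sum_q\|\ell^{(q)}\|_2^2\Big)^{1/2}.$$

The numbers $\ell_j^{(q)}$ are nonnegative and sum over $q$ to $|\theta_j|$. The last factor is therefore at most $\|\boldsymbol\theta\|_2$. □

### A.5 Proof of Theorem 4.2

For an interval $J$ of indices, let $U_J$ be the circuit with all angles outside $J$ set to zero. We first show that, throughout the patch,

$$\|(U_J-I)|0\rangle\|^2\le\rho(J):=\begin{cases}|J|\sigma^2(1+|J|\sigma)&\text{(regular)},\\ |J|\sigma^2&\text{(isometric)}.\end{cases} \tag{15}$$

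The regular case is Theorem 4.1, where $\gamma=0$ and $\|F(0)\|=1$ by Observation 2.1. In the isometric case, $F_{jj}=1-\langle\widetilde G_j\rangle^2=1$ forces $\langle\widetilde G_j\rangle=0$ everywhere. For any vector $\boldsymbol\eta$, the curve $\tau\mapsto U(\tau\boldsymbol\eta)|0\rangle$ then has constant speed $\|\boldsymbol\eta\|_2/2$. This gives Eq. (15).

The same bound holds on $P|0\rangle$. Indeed, $U_J(\boldsymbol\theta)P=PU_J(\boldsymbol\theta')$, where $\boldsymbol\theta'$ reverses the angles whose generators anticommute with $P$. The point $\boldsymbol\theta'$ is also in the patch, so

$$\|(U_J^\dagger-I)P|0\rangle\|^2=\|(U_J-I)P|0\rangle\|^2\le\rho(J). \tag{16}$$

Put $a_J=\langle0|P(U_J-I)|0\rangle$ and $[D]=\{1,\dots,D\}$. Writing $U=I+(U-I)$ in the cost gives

$$|C(\boldsymbol\theta)-C(0)-2\operatorname{Re}a_{[D]}|\le\rho([D]). \tag{17}$$

If $J$ consists of $J_1$ followed by $J_2$, then Eqs. (15) and (16) give

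$$2|a_J-a_{J_1}-a_{J_2}|=2\big|\langle0|P(U_{J_2}-I)(U_{J_1}-I)|0\rangle\big|\le\rho(J_1)+\rho(J_2). \tag{18}$$

Halve $[D]$ repeatedly, as evenly as possible, down to singletons. Summing Eq. (18) over the resulting tree and using Eq. (17),

$$|C(\boldsymbol\theta)-C(0)|\le\sum_j|2\operatorname{Re}a_{\{j\}}|+\sum_{J\text{ in the tree}}\rho(J). \tag{19}$$

The nodes at depth $d\le h$ are disjoint, and each has at most $2^{h-d}\le2^{1-d}D$ elements. The second sum is therefore at most $(h+1)D\sigma^2+4D^2\sigma^3$ in the regular case, and at most $(h+1)D\sigma^2$ in the isometric case.

For the first sum,

$$2\operatorname{Re}a_{\{j\}}=2\big(\cos\tfrac{\theta_j}2-1\big)C(0)+2\sin\tfrac{\theta_j}2\,\operatorname{Im}\langle0|PG_j|0\rangle.$$

The cosine term has magnitude at most $\sigma^2/4$. The sine term vanishes unless $G_j|0\rangle=\pm iP|0\rangle$. This holds for at most one $j$, because two such indices would give $F_{jk}(0)=\pm1$. So the first sum is at most $D\sigma^2/4+\sigma\le2D\sigma^2$. Substituting into Eq. (19) proves the theorem. □

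### A.6 Proof of Theorems 5.1 and 5.2

In each case below, $D$ is polynomial in $s$, and the circuit is computable in polynomial time. We may also require $D$ to exceed any fixed constant.

All angles are explicit rational multiples of $\pi$, and $|\partial_jC|\le1$. Rounding them toward zero with $O(\log D)$ bits keeps the point in the patch and changes the cost by less than any prescribed inverse polynomial. Each decision margin below exceeds the permitted error by a constant factor, so it survives the rounding.

*Regular, constant error.* Take the least $k$ with $2^k\ge\max\{s,64\}$, and set $L=2^k$. Then $D\le4LK=4K^{3/2}$, so

$$\|\boldsymbol\theta^\star\|_\infty\le\pi/K\le\pi(4/D)^{2/3}<8D^{-2/3}.$$

By Eq. (6), $w\ge(58/64)^2>0.82$. The cost exceeds $0.27$ on yes-instances and is below $-0.27$ on no-instances. The sign of an estimate with error $1/4$ decides QCA.

*Regular, $2/3\le r<1$.* Set $L=\lfloor(K/4)^{1/r}/(4K)\rfloor$, and take the least $k\ge4$ with $L\ge\max\{s,12\}$. Since $r<1$, this gives $K=\operatorname{poly}(s)$. From $2LK\le D\le4LK$ we obtain

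$$\tfrac14(K/4)^{1/r}\le D\le(K/4)^{1/r},\qquad\text{hence}\qquad 4D^r\le K\le16D^r.$$

In particular, $\pi/K<D^{-r}$. Also $6\delta\le\frac12\min\{1,L\delta\}$, so Eq. (6) gives

$$w\ge\tfrac14\min\Big\{1,\frac{L^2}K\Big\}\ge\tfrac14\min\Big\{1,\frac{D^2}{16K^3}\Big\}\ge2^{-18}D^{2-3r}.$$

The cost has magnitude at least $w/3$, and the permitted error is at most $w/4$. The sign again decides QCA.

*Isometric, $r<1/2$.* Take $m=0$ and the least $k$ with $D^{1-2r}\ge5s$. By Eq. (8), $\|\boldsymbol\theta^\star\|_\infty<D^{-r}$ and $C(\boldsymbol\theta^\star)=2p(Q)-1$. The margin is $1/3>1/4$.

*Isometric, $1/2\le r<1$.* Fix a rational $b$ with $2r-1<b<\min\{1,\,2r-1+\kappa\}$, and set $m=\lceil6kb/(1-b)\rceil$. Then $m=b(6k+m)+O(1)$, so $2^m=\Theta((D/t)^b)$. Take the least $k$ for which

$$D\ge s,\qquad 5t\,2^{-m}\le D^{1-2r},\qquad 2^{-m}\ge4D^{1-2r-\kappa}.$$

We may assume that $\kappa$ is rational, since decreasing it only strengthens the claim. All three conditions hold once $D$ exceeds a fixed polynomial in $s$. Increasing $k$ by one multiplies $D$ by a bounded factor, so $D=\operatorname{poly}(s)$.

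The second condition and Eq. (8) place $\boldsymbol\theta^\star$ in the patch. The cost differs from the computable threshold $(1-2^{-m})C(0)$ by at least $2^{-m}/3$, with the sign of $2p(Q)-1$. By the third condition, the permitted error is at most $2^{-m}/4$. □

### A.7 Proof of Theorem 6.1

*Items 1 to 3.* Hardness is given by Theorems 5.1 and 5.2. At $\sigma=\frac13D^{-2/3}$, the bound (10) is $4/27+o(1)<1/4$. At $\sigma=D^{-r}$ with $r<1$, it is $(4+o(1))D^{2-3r}$. For isometric circuits it is $(h+3)D^{1-2r}$.

*Item 4.* Let $\sigma=\frac15D^{-(2+\lambda)/3}$, so that $D\sigma\to\infty$. The cost changes by at most twice the displacement of the state, and a global phase is irrelevant. Theorem 4.1 gives

$$|C(\boldsymbol\theta)-C(0)|\le2\sqrt{D^\lambda\lceil D\sigma\rceil D\sigma^2}=2\cdot5^{-3/2}+o(1)<\tfrac14.$$

For hardness, take the constant-error regular instance from Appendix A.6, with $D_0$ parameters. Split each rotation into $\Lambda=\lfloor D_0^{\lambda/(1-\lambda)}\rfloor$ equal rotations, as in Anonymous (2027). Then $D=\Lambda D_0$ and $\frac12D^\lambda\le\Lambda\le D^\lambda$.

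The new $F(0)$ is block diagonal with all-ones blocks of size $\Lambda$, so its norm is $\Lambda$. The cost is unchanged, and the angles are at most

$$8D_0^{-2/3}/\Lambda=8\Lambda^{-1/3}D^{-2/3}<11D^{-(2+\lambda)/3}.$$

*Item 5.* Choose a rational $r'$ strictly between $r$ and the critical exponent. Take a constant-error instance with $D_0$ parameters at width $D_0^{-r'}$. Add one qubit with a rotation $R_Y(\theta_0)$, so that $D=D_0+1$. For large $D_0$, we have $D_0^{-r'}\le D^{-r}$.

Measure $\frac12(P+X)$, with $X$ on the new qubit. This observable has norm one. The Fisher matrix becomes $F\oplus1$, so the circuit stays in its class, and the cost becomes $\frac12(C+\sin\theta_0)$. At $\theta_0=0$, error $1/8$ decides QCA.

Finally, the derivative in $\theta_0$ is $\frac12\cos\theta_0\ge\frac14$ on the patch. For $\theta_0$ uniform on $[-\sigma,\sigma]$, its variance is $\sigma^4/180+O(\sigma^6)$, which is $\Theta(D^{-4r})$ at $\sigma=D^{-r}$. □
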